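# A short proof of the consistency of a kick-one-out method for selecting response variables in normal multivariate linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the kick-one-out method, based on the generalized information criterion, for finding the non-redundant responses in a normal multivariate linear regression. Oda, Yanagihara and Fujikoshi proved that the method is consistent under a condition on its penalty. They assume that the total number of variables is asymptotically a fraction less than one of the sample size, and that the non-centrality parameters of the non-redundant responses grow at least linearly. We give a short, self-contained proof of their theorem. One elementary Gaussian inequality bounds both kinds of selection error, replacing an estimate of the higher moments of a chi-squared ratio and a separate non-central argument. The proof also allows the number of non-redundant responses to diverge.

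## 1 Introduction

In a multivariate linear regression with $p$ responses, $k$ explanatory variables and sample size $n$, some responses may depend on the explanatory variables only through the other responses. Such responses are called redundant [7]. One can look for them by minimizing the generalized information criterion (GIC) [10], but there are $2^p$ subsets to compare. The kick-one-out (KOO) method, which goes back to [11, 16] and was named in [2], makes only $p$ comparisons: it keeps a variable exactly when deleting it from the full set increases the criterion.

The high-dimensional consistency of KOO methods has been studied for explanatory variables [1, 2, 13] and in discriminant analysis [12]. For response variables under normality, it was established by Oda, Yanagihara and Fujikoshi [14, Theorem 1]. Their proof, the only one known to us, treats the two kinds of error separately. False inclusion is controlled by the $2r$-th central moment of a ratio of chi-squared variables, whose order for arbitrary $r$ is taken from [13, Lemma A.2]. False exclusion is controlled by decomposing a non-central chi-squared variable and estimating each term.

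In this paper, we prove that theorem, under its original assumptions, by one argument for both errors. Either error requires a certain Gaussian quadratic form to miss the sign of its mean. A single exponential moment bounds the probability of this, and the only estimate needed for that moment is $1+x\le e^x$. No lemma of [13] or [14] and no quoted tail bound is used.

The tools have a long history. The reduction to two residual sums of squares is the one in [14, Lemma 1], and we prove it again. The exponential Markov method is Chernoff's [4]. Applying it to a weighted difference of independent gamma variables is a known route to Dümbgen's tail bound for the central beta distribution [5, Proposition 2.1]; see [6], and [8] for refinements. Our estimate of the exponential moment is a variant of those behind the chi-squared inequalities of [3, 9]. Bounds for non-central $F$ tails appear in a variable selection context in [15]. What we contribute is a choice of exponent that treats the central and non-central cases together, and the resulting proof of consistency.

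Section 2 fixes the model and the method. Section 3 states the inequality and the consistency results, and section 4 compares the proof with the earlier one. The proofs are in the Appendix.

## 2 Framework for response selection

### 2.1 Redundant response variables

Let $\boldsymbol X$ be an $n\times k$ explanatory matrix of rank $k$, fixed or random. Given $\boldsymbol X$, let the $n\times p$ response matrix satisfy

$$\boldsymbol Y\sim\mathcal N_{n\times p}(\boldsymbol X\boldsymbol\Theta,\boldsymbol\Sigma\otimes\boldsymbol I_n),\tag{1}$$

where $\boldsymbol\Sigma$ is positive definite. As in [14], we assume throughout that $N=n-p-k+1>2$.

For $j\subset\omega=\{1,\dots,p\}$, write $p_j$ for its size and $\bar j$ for its complement. Subscripts select columns of $\boldsymbol Y$ and $\boldsymbol\Theta$, and blocks of $\boldsymbol\Sigma$. The responses in $\bar j$ are redundant if

$$\boldsymbol\Theta_{\bar j}=\boldsymbol\Theta_j\boldsymbol\Sigma_{jj}^{-1}\boldsymbol\Sigma_{j\bar j}.\tag{2}$$

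The true subset $j_*$ is the smallest $j$ satisfying (2).

With the indices in $j$ placed first, (2) says that $\boldsymbol\Theta=\boldsymbol C(\boldsymbol\Sigma_{jj},\boldsymbol\Sigma_{j\bar j})$ for some $\boldsymbol C$, that is, $\boldsymbol\Theta\boldsymbol\Sigma^{-1}=(\boldsymbol C,\boldsymbol O)$. Hence $j_*$ indexes the non-zero columns of $\boldsymbol\Theta\boldsymbol\Sigma^{-1}$, and

$$j\text{ satisfies (2)}\iff j\supset j_*.\tag{3}$$

This description is familiar from discriminant analysis, and is implicit in the remark on inverse regression in [14, section 2.1].

### 2.2 The GIC and the kick-one-out method

Let $\boldsymbol P_{\boldsymbol A}$ be the orthogonal projection onto the column space of $\boldsymbol A$. Apart from a term that does not depend on $j$, the criterion is

$$\mathrm{GIC}(j)=n\log|\boldsymbol Y_j'(\boldsymbol I_n-\boldsymbol P_{\boldsymbol X})\boldsymbol Y_j|+n\log|\boldsymbol Y_{\bar j}'(\boldsymbol I_n-\boldsymbol P_{\boldsymbol Y_j})\boldsymbol Y_{\bar j}|+\alpha kp_j,\tag{4}$$

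where $\alpha>0$ is the penalty and an empty determinant equals 1. For an index $\bar\ell\in\omega$, put $\ell=\omega\setminus\{\bar\ell\}$. The KOO method selects

$$\hat j=\{\bar\ell\in\omega\mid \mathrm{GIC}(\ell)>\mathrm{GIC}(\omega)\}.\tag{5}$$

## 3 Consistency of the KOO method

Let $\boldsymbol y_{\bar\ell}$ and $\boldsymbol\theta_{\bar\ell}$ be the $\bar\ell$-th columns of $\boldsymbol Y$ and $\boldsymbol\Theta$. By (1) and the formula for a conditional normal distribution,

$$\boldsymbol y_{\bar\ell}\mid(\boldsymbol X,\boldsymbol Y_\ell)\sim\mathcal N_n(\boldsymbol Y_\ell\boldsymbol\gamma_\ell+\boldsymbol X\boldsymbol\xi_\ell,\ \sigma_\ell^2\boldsymbol I_n),\tag{6}$$

where $\boldsymbol\gamma_\ell=\boldsymbol\Sigma_{\ell\ell}^{-1}\boldsymbol\Sigma_{\ell\bar\ell}$, $\boldsymbol\xi_\ell=\boldsymbol\theta_{\bar\ell}-\boldsymbol\Theta_\ell\boldsymbol\gamma_\ell$ and $\sigma_\ell^2=\Sigma_{\bar\ell\bar\ell}-\boldsymbol\Sigma_{\ell\bar\ell}'\boldsymbol\gamma_\ell>0$. The non-centrality parameter is the random variable

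$$\delta_\ell=\sigma_\ell^{-2}\boldsymbol\xi_\ell'\boldsymbol X'(\boldsymbol I_n-\boldsymbol P_{\boldsymbol Y_\ell})\boldsymbol X\boldsymbol\xi_\ell .$$

The assumptions are those of [14].

**Assumption A1.** *$n\to\infty$, $p/n\to c_1\in[0,1)$ and $k/n\to c_2\in[0,1-c_1)$.*

**Assumption A2.** *$j_*\subset\omega$.*

**Assumption A3.** *For some constant $\tau>0$, $P(\min_{\bar\ell\in j_*}\delta_\ell>\tau n)\to1$.*

Assumption A2 holds automatically in the setting of section 2. A minimum over the empty set is $\infty$. In [14], $p_{j_*}$ is also taken to be finite, which we do not require.

The proof rests on the following inequality, proved in Appendix 1. The variable $D$ below has mean $a^2-b^2$, so the inequality bounds the probability that $D$ misses the sign of its mean.

**Lemma 1.** *Let $\boldsymbol z_1\sim\mathcal N_k(\boldsymbol\mu,\boldsymbol I_k)$ and $\boldsymbol z_2\sim\mathcal N_N(\boldsymbol 0,\boldsymbol I_N)$ be independent. For $t>0$, put*

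$$D=\|\boldsymbol z_1\|^2-t\|\boldsymbol z_2\|^2,\qquad a=\sqrt{k+\|\boldsymbol\mu\|^2},\qquad b=\sqrt{Nt}.$$

*Then*

$$P\big((b-a)D\ge0\big)\le\exp\left\{-\frac{(a-b)^2}{2(1+t)}\right\}.\tag{7}$$

Each comparison in (5) is decided by the sign of such a $D$, with $a=\sqrt{k+\delta_\ell}$, and $\delta_\ell=0$ for a redundant response. It is therefore enough for $b$ to lie well above $\sqrt k$ and well below the values of $a$ for the non-redundant responses. Appendix 2 turns this into a bound valid for every sample size.

**Proposition 1.** *In model (1), let $t=e^{k\alpha/n}-1$ and $d>0$, and suppose that*

$$\rho=\min\left\{\sqrt{Nt}-\sqrt k,\ \sqrt{k+d}-\sqrt{Nt}\right\}>0.$$

*Then*

$$P(\hat j\ne j_*)\le P\Big(\min_{\bar\ell\in j_*}\delta_\ell\le d\Big)+p\exp\left\{-\frac{\rho^2}{2(1+t)}\right\}.\tag{8}$$

Taking $d=\tau n$ gives the main theorem of [14], as shown in Appendix 3.

**Theorem 1** (Oda, Yanagihara and Fujikoshi). *In model (1), let Assumptions A1–A3 hold. Suppose that, for some $r\in\mathbb N$,*

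$$\alpha=\frac nk\log\left(1+\frac k{N-2}+\beta\right),\qquad\beta>0,\qquad\frac{n\beta}{p^{1/(2r)}k^{1/2}}\to\infty,\qquad\beta\to0.\tag{9}$$

*Then $P(\hat j=j_*)\to1$.*

Since (8) is exponential, it also covers smaller penalties. The next statement, proved in Appendix 4, is not needed for Theorem 1.

**Corollary 1.** *In model (1), let Assumptions A1–A3 hold. Then $P(\hat j=j_*)\to1$ in each of the following cases.*

(i) *$\alpha$ has the form in (9), with $\beta\to0$ and $n\beta/\{\sqrt{k\log(2p)}+\log(2p)\}\to\infty$.*

(ii) *$k$ is fixed, $p\to\infty$, $\alpha/n\to0$, and $\liminf\,(1-c_1)k\alpha/\log p>2$.*

Condition (9) implies (i). By (ii), the BIC penalty $\alpha=\log n$ is consistent under Assumptions A1–A3 when $k$ is fixed, $p\to\infty$ and $(1-c_1)k>2$. This agrees with the high selection probabilities reported for the BIC with $k=10$ and $p/n=0.4$ in [14, Table 1], a case outside (9).

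## 4 Comparison with the earlier proof

Both proofs reduce each GIC difference to two sums of squares and take a union bound over the responses. The other steps compare as follows, where the description of [14] refers to its technical report version.

| Step | Proof in [14] | Present proof |
|---|---|---|
| $\delta_\ell=0$ for redundant responses | A lemma on three-block partitions, proved by block inversion | The equivalence (3) |
| False inclusion | Central moments of every even order of a chi-squared ratio, quoted from [13] | Lemma 1 with $a<b$ |
| False exclusion | A non-central decomposition and three stochastic order estimates, with $p_{j_*}$ finite | Lemma 1 with $a>b$ |

One could instead replace the moment estimate by a central beta tail bound from [5, 8]. That bound would need its own proof, and false exclusion would still need a second argument. Appendix 1 does both jobs in one calculation.

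## Appendix 1: Proof of Lemma 1

For $\boldsymbol z\sim\mathcal N_m(\boldsymbol\nu,\boldsymbol I_m)$ and any real $u<1$, completing the square gives

$$E\big[e^{u\|\boldsymbol z\|^2/2}\big]=(1-u)^{-m/2}\exp\left\{\frac{u\|\boldsymbol\nu\|^2}{2(1-u)}\right\}\le\exp\left\{\frac{u(m+\|\boldsymbol\nu\|^2)}{2(1-u)}\right\},\tag{10}$$

where we used $(1-u)^{-1}=1+u/(1-u)\le e^{u/(1-u)}$. Put $\lambda=(b-a)/(b+ta)$. Then $\lambda$ has the sign of $b-a$, and

$$1-\lambda=\frac{(1+t)a}{b+ta}>0,\qquad1+t\lambda=\frac{(1+t)b}{b+ta}>0.$$

Apply (10) to $\boldsymbol z_1$ with $u=\lambda$ and to $\boldsymbol z_2$ with $u=-t\lambda$. By Markov's inequality and independence,

$$P(\lambda D\ge0)\le E\big[e^{\lambda D/2}\big]\le\exp\left\{\frac{\lambda a^2}{2(1-\lambda)}-\frac{\lambda b^2}{2(1+t\lambda)}\right\}=\exp\left\{\frac{(b-a)a-(b-a)b}{2(1+t)}\right\}.$$

This is (7). □

## Appendix 2: Proof of Proposition 1

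Fix $\bar\ell\in\omega$, and write $\boldsymbol P_0=\boldsymbol P_{\boldsymbol Y_\ell}$ and $\boldsymbol P_1=\boldsymbol P_{(\boldsymbol X,\boldsymbol Y_\ell)}$. The matrix $(\boldsymbol X,\boldsymbol Y)$ has full column rank almost surely, because $p+k<n$ and $\boldsymbol Y$ has a density given $\boldsymbol X$. Hence $\boldsymbol P_1-\boldsymbol P_0$ and $\boldsymbol I_n-\boldsymbol P_1$ project onto orthogonal subspaces of dimensions $k$ and $N$. Choose orthonormal bases of these subspaces as functions of $(\boldsymbol X,\boldsymbol Y_\ell)$, and let $\boldsymbol z_1$ and $\boldsymbol z_2$ be the corresponding coordinate vectors of $\boldsymbol y_{\bar\ell}/\sigma_\ell$.

Both subspaces are orthogonal to the columns of $\boldsymbol Y_\ell$, and $\boldsymbol P_1\boldsymbol X=\boldsymbol X$. So by (6), conditionally on $(\boldsymbol X,\boldsymbol Y_\ell)$, the vectors $\boldsymbol z_1$ and $\boldsymbol z_2$ are as in Lemma 1, with

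$$\|\boldsymbol\mu\|^2=\sigma_\ell^{-2}\|(\boldsymbol P_1-\boldsymbol P_0)\boldsymbol X\boldsymbol\xi_\ell\|^2=\delta_\ell .$$

The Schur complement formula gives

$$|\boldsymbol Y'(\boldsymbol I_n-\boldsymbol P_{\boldsymbol X})\boldsymbol Y|=|\boldsymbol Y_\ell'(\boldsymbol I_n-\boldsymbol P_{\boldsymbol X})\boldsymbol Y_\ell|\cdot\|(\boldsymbol I_n-\boldsymbol P_1)\boldsymbol y_{\bar\ell}\|^2.$$

Therefore, by (4),

$$\mathrm{GIC}(\ell)-\mathrm{GIC}(\omega)=n\log\frac{\|(\boldsymbol I_n-\boldsymbol P_0)\boldsymbol y_{\bar\ell}\|^2}{\|(\boldsymbol I_n-\boldsymbol P_1)\boldsymbol y_{\bar\ell}\|^2}-k\alpha=n\log\frac{\|\boldsymbol z_1\|^2+\|\boldsymbol z_2\|^2}{(1+t)\|\boldsymbol z_2\|^2}.$$

Thus $\bar\ell\in\hat j$ exactly when $D>0$. With $a=\sqrt{k+\delta_\ell}$ and $b=\sqrt{Nt}$, the possible errors are as follows.

- If $\bar\ell\notin j_*$, then $\ell\supset j_*$, so $\boldsymbol\xi_\ell=\boldsymbol 0$ by (3). Hence $b-a\ge\rho$, and an error means $D>0$.
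- If $\bar\ell\in j_*$ and $\delta_\ell>d$, then $b-a\le-\rho$, and an error means $D\le0$.

In both cases an error implies $(b-a)D\ge0$. By Lemma 1, its probability given $(\boldsymbol X,\boldsymbol Y_\ell)$ is at most $\exp[-\rho^2/\{2(1+t)\}]$. Since $\delta_\ell$ is a function of $(\boldsymbol X,\boldsymbol Y_\ell)$, the same number bounds each of the $p$ terms of the two sums in

$$P(\hat j\ne j_*)\le P\Big(\min_{\bar\ell\in j_*}\delta_\ell\le d\Big)+\sum_{\bar\ell\notin j_*}P(\bar\ell\in\hat j)+\sum_{\bar\ell\in j_*}P(\bar\ell\notin\hat j,\ \delta_\ell>d).$$

This proves (8). □

## Appendix 3: Proof of Theorem 1

Here $t=k/(N-2)+\beta$, and we take $d=\tau n$. Since $N/n\to1-c_1-c_2>0$ and $\beta\to0$, the sequence $t$ is bounded, and

$$\frac{\sqrt{k+\tau n}-\sqrt{Nt}}{\sqrt n}\to\sqrt{c_2+\tau}-\sqrt{c_2}>0.\tag{11}$$

Put $w=N\beta/\sqrt k$. By (9), we have $w\to\infty$, $w=o(n)$, and $p\le w^{2r}$ for large $n$. Once $w\ge1$,

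$$Nt\ge k+w\sqrt k\ge\left(\sqrt k+\tfrac13\sqrt w\right)^2.$$

Together with (11), this gives $\rho\ge\sqrt w/3$ for large $n$. Proposition 1 and Assumption A3 now yield

$$P(\hat j\ne j_*)\le o(1)+w^{2r}\exp\left\{-\frac w{18(1+t)}\right\}\to0.\qquad\square$$

## Appendix 4: Proof of Corollary 1

Take $d=\tau n$. By Assumption A3, it suffices to show that $\rho>0$ for large $n$ and that the last term of (8) tends to 0.

(i) As in Appendix 3, (11) holds and $t\le T$ for some constant $T$. Put $L=\log(2p)$, fix $m\ge1$, and let $M=\sqrt{2m(1+T)}$. For large $n$, the hypothesis gives

$$Nt\ge k+N\beta\ge(\sqrt k+M\sqrt L)^2.$$

Since $L=o(n)$, this and (11) give $\rho\ge M\sqrt L$ for large $n$. The last term of (8) is then at most $p(2p)^{-m}\le2^{-m}$, and $m$ is arbitrary.

(ii) Here $c_2=0$, $t\to0$, and $Nt\sim(1-c_1)k\alpha$, which diverges and is $o(n)$. Hence $\rho=\sqrt{Nt}-\sqrt k>0$ for large $n$, and

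$$\frac{\rho^2}{2(1+t)}\sim\frac{(1-c_1)k\alpha}2.$$

For some $\varepsilon>0$, the left side eventually exceeds $(1+\varepsilon)\log p$. The last term of (8) is then at most $p^{-\varepsilon}\to0$. □
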